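\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thrm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\AR}{\mathit{AR}}
\newcommand{\ATT}{\mathit{ATT}}
\newcommand{\VArg}{\mathit{VA}}
\newcommand{\evalV}[2]{[\![#1]\!]_{#2}}

\title{A Short Correctness Proof for Compiling Arguments\\
into Three-valued Logical Expressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Moriguchi and Takahashi that their
equation-solving algorithm yields a general allocator for every finite
argumentation framework. A general allocator gives each argument a
three-valued expression so that the instances of these expressions are exactly
the complete labelings. The original proof rests on a table of 81 cases. Ours
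rests on two observations. When a variable $X$ is equated with an expression,
the literal $\neg X$ can be replaced by the constant `undecided' without
changing the solutions. After this replacement, the expression is an idempotent
function of $X$. The proof also shows that each complete labeling is recovered
by assigning its own labels to the parameters. It applies to any finite set of
variable equations in Kleene's logic, and so it covers local allocation as
well.
\end{abstract}

\section{Introduction}

An argumentation framework in the sense of Dung~\cite{Dung95} is a directed
graph of arguments and attacks. A complete labeling is one coherent way of
marking its arguments as accepted, rejected or undecided, and a framework may
have many such labelings. Table~\ref{tbl:example} lists them for a small
framework. Its last row describes all of them at once: evaluating that row in
three-valued logic gives $L_2$ when $x$ is false, and $L_1$ otherwise.

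\begin{table}[htbp]
\centering
\caption{The complete labelings and a general allocator $E$ for the framework
with attacks $(A_1,A_2)$, $(A_1,A_3)$, $(A_2,A_3)$ and $(A_3,A_1)$.}
\label{tbl:example}
\begin{tabular}{c|ccc}
      & $A_1$           & $A_2$       & $A_3$ \\ \hline
$L_1$ & undec           & undec       & undec \\
$L_2$ & in              & out         & out \\ \hline
$E$   & $U \lor \neg x$ & $U \land x$ & $U \land x$
\end{tabular}
\end{table}

Moriguchi and Takahashi~\cite{Moriguchi18} introduced such descriptions under
the name \emph{general allocators}. In \cite{Moriguchi19}, they gave an
algorithm that finds one for a finite framework by eliminating the arguments
one at a time, with no enumeration of labelings. Their main theorem
\cite[Theorem~12]{Moriguchi19} is the correctness of this algorithm. Its proof,
the only earlier one that we know, checks the elimination formula on all $3^4$
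values of four coefficients. It then carries solutions through the algorithm,
choosing a new valuation at each step.

This paper makes the following contributions.
\begin{itemize}
\item A short proof of the same theorem, for the same algorithm and every
elimination order. A few lines of algebra (Lemma~\ref{lmm:key}) replace the
table, and one valuation serves for all the steps.
\item An explicit form of generality. The valuation that produces a complete
labeling is read off from the labeling itself. The same holds for local
allocation on a finite block.
\item Two by-products. The four coefficients need not be computed at all, and
the output for a finite framework also describes all solutions in $[0,1]$ of
Gabbay's maximum-based equations.
\end{itemize}

Sections~\ref{sec:AF} and~\ref{sec:allocation} fix the definitions.
Section~\ref{sec:equation} contains the algorithm and the whole proof, which
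assumes no result of \cite{Moriguchi18,Moriguchi19}.
Section~\ref{sec:local} treats local allocation, and
Section~\ref{sec:discussion} the by-products. Section~\ref{sec:related}
compares the proof with earlier work, and Section~\ref{sec:conclusion}
concludes.

\section{Argumentation Framework} \label{sec:AF}

We use the labelings of Caminada~\cite{Caminada06}, and write the labels `in',
`out' and `undec' as $T$, $F$ and $U$.

\begin{defn}
A \emph{framework} $\langle \AR, \ATT \rangle$ consists of a finite set $\AR$
of arguments and a set $\ATT \subseteq \AR \times \AR$ of attacks. A labeling
$L : \AR \to \{T,F,U\}$ is \emph{complete} if it gives $T$ to exactly the
arguments all of whose attackers have label $F$, and gives $F$ to exactly the
arguments that have an attacker with label $T$.
\end{defn}

\section{Allocation Method} \label{sec:allocation}

\subsection{Three-valued Logical Expression}

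\emph{Expressions} are built from variables and the constants $T$, $F$, $U$ by
$\neg$, $\land$ and $\lor$. We abbreviate $p \land q$ to $pq$. In Kleene's
logic~\cite{Kleene52}, the values are ordered by $F<U<T$, conjunction is the
minimum, disjunction is the maximum, and negation exchanges $T$ and $F$ and
fixes $U$. Thus the laws of distributive lattices, De Morgan's laws and the law
of double negation hold.

A \emph{valuation} $v$ gives a value to every variable, and $\evalV{p}{v}$ is
the resulting value of $p$. We write $p \equiv q$ if
$\evalV{p}{v} = \evalV{q}{v}$ for all $v$.

\subsection{Allocation}

A conjunction is $T$ iff all its terms are $T$, and is $F$ iff one of them is
$F$. Hence a labeling $L$ is complete iff
\begin{equation} \label{eq:complete}
L(A) = \bigwedge_{(B,A) \in \ATT} \neg L(B)
\qquad \text{for all } A \in \AR,
\end{equation}
where the empty conjunction is $T$.

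\begin{defn}[General Allocator \cite{Moriguchi18}]
An \emph{allocator} $E$ maps arguments to expressions. Its \emph{instance}
under a valuation $v$ is the labeling $E_v(A) = \evalV{E(A)}{v}$. The allocator
is \emph{complete} if all its instances are complete, that is, if
$E(A) \equiv \bigwedge_{(B,A) \in \ATT} \neg E(B)$ for all $A$. It is
\emph{general} if, in addition, every complete labeling is one of its
instances.
\end{defn}

\section{Equation Solving} \label{sec:equation}

The algorithm described in this section is that of \cite{Moriguchi19}.

\subsection{Equations}

\begin{defn}[Variable Equation]
A \emph{variable equation} $X \doteq G$ has a variable $X$ on the left and an
expression $G$ on the right. A valuation $v$ \emph{solves} it if
$v(X) = \evalV{G}{v}$. A \emph{variable equation set} is a finite set of such
equations with distinct left sides. Its solutions are the valuations that solve
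all its members.
\end{defn}

\subsection{Transformation}

To remove $X$ from the right side of $X \doteq G$, the algorithm first
multiplies out $G$ and collects four coefficients
$\mathcal{R}_X(G) = (P,N,C,M)$. In detail, move all negations inward until $G$
is built by $\land$ and $\lor$ from \emph{literals}, meaning variables,
constants and their negations. For the literals, put
\[
\mathcal{R}_X(X) = (T,F,F,F), \quad
\mathcal{R}_X(\neg X) = (F,T,F,F), \quad
\mathcal{R}_X(\ell) = (F,F,F,\ell),
\]
where $\ell$ is any other literal. The quadruple of a disjunction is the
componentwise disjunction of the quadruples $(P_i,N_i,C_i,M_i)$, $i=1,2$, of
its operands. The quadruple of a conjunction is given by
\begin{gather*}
P = P_1P_2 \lor P_1M_2 \lor P_2M_1, \quad
N = N_1N_2 \lor N_1M_2 \lor N_2M_1, \quad
M = M_1M_2, \\
C = (P_1 \lor N_1 \lor M_1)C_2 \lor (P_2 \lor N_2 \lor M_2)C_1
    \lor C_1C_2 \lor P_1N_2 \lor N_1P_2 .
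\end{gather*}
By construction, the coefficients contain only variables of $G$ other than $X$.

\begin{lmm} \label{lmm:expand}
If $\mathcal{R}_X(G) = (P,N,C,M)$, then
$G \equiv PX \lor N\neg X \lor CX\neg X \lor M$.
\end{lmm}
\begin{proof}
Use induction on $G$, with negations moved inward. Literals and disjunctions
are immediate. For a conjunction, distributivity gives $4 \times 4$ terms.
Deleting repeated factors $X$ or $\neg X$ and grouping like terms gives the
displayed coefficients.
\end{proof}

\begin{defn}[Refined Equation]
Let $\mathcal{R}_X(G) = (P,N,C,M)$, and let $x$ be a new variable, called the
\emph{parameter}. The \emph{refined equation} of $X \doteq G$ is $X \doteq H$,
where
\[
H = Px \lor U(N \lor Cx) \lor M .
\]
\end{defn}

Our proof starts from the remark that $H$ is the expansion in
Lemma~\ref{lmm:expand} with $x$ in place of the literal $X$, and $U$ in place
of the literal $\neg X$.

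\begin{lmm} \label{lmm:key}
Let $X \doteq H$ be the refined equation of $X \doteq G$, with parameter $x$.
\begin{enumerate}
\item[(a)] Every solution of $X \doteq H$ solves $X \doteq G$.
\item[(b)] Every solution $v$ of $X \doteq G$ with $v(x) = v(X)$ solves
$X \doteq H$.
\end{enumerate}
\end{lmm}
\begin{proof}
Fix a valuation $v$, put $t = v(X)$, and let $P,N,C,M$ stand for their values
under $v$. Define
\[
g(s,y) = Ps \lor Ny \lor Csy \lor M,
\]
so that $\evalV{G}{v} = g(t,\neg t)$ and $\evalV{H}{v} = g(v(x),U)$. We have
\begin{equation} \label{eq:key}
g(t,\neg t) = t \iff g(t,U) = t .
\end{equation}
Indeed, for $t=U$ the two sides are identical. For $t=T$ both say
$P \lor M = T$, since a conjunction with $U$ is never $T$. For $t=F$ both say
$N = M = F$. This proves (b).

For (a), write $g(s,U) = as \lor b$, where $a = P \lor CU$ and $b = NU \lor M$.
If $v$ solves $X \doteq H$, then $t = as \lor b$ with $s = v(x)$. Hence
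\[
g(t,U) = a(as \lor b) \lor b = as \lor b = t,
\]
and $v$ solves $X \doteq G$ by \eqref{eq:key}.
\end{proof}

\subsection{Substitution}

\begin{defn}[Elimination Step]
Let $\mathbf{E}$ be a variable equation set containing $X \doteq G$. To form
$\mathbf{E}[X]$, replace this equation by its refined equation $X \doteq H$,
with a parameter not used before. Then substitute $H$ for $X$ in the right
sides of all the other equations.
\end{defn}

\subsection{General Solutions}

\begin{thrm} \label{thrm:solve}
Let $\mathbf{E}$ be a variable equation set with left sides $X_1,\ldots,X_n$,
listed in any order. Let
$\mathbf{E}[X_1]\cdots[X_n] = \{ X_i \doteq S_i \mid 1 \le i \le n \}$, where
step $i$ uses the parameter $x_i$. Then no $X_j$ occurs in any $S_i$. Moreover,
if $v^*$ denotes the valuation obtained from $v$ by resetting each $X_i$ to
$\evalV{S_i}{v}$, the following hold.
\begin{enumerate}
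\item[(a)] For every $v$, the valuation $v^*$ solves $\mathbf{E}$.
\item[(b)] If $v$ solves $\mathbf{E}$ and $v(x_i) = v(X_i)$ for all $i$, then
$v^* = v$.
\end{enumerate}
\end{thrm}
\begin{proof}
Step $i$ removes $X_i$ from the right sides, and $x_i$ is the only variable
that it adds to those occurring on the right. This gives the first claim.

Substituting $H$ for $X_i$ in the other equations of a set containing
$X_i \doteq H$ does not change its solutions, since that equation forces $X_i$
and $H$ to have the same value. By Lemma~\ref{lmm:key}, step $i$ therefore
creates no new solution, and keeps every solution $v$ with $v(x_i) = v(X_i)$.

By the first claim, $\evalV{S_i}{v^*} = \evalV{S_i}{v} = v^*(X_i)$. So $v^*$
solves the final set, and hence solves $\mathbf{E}$. A valuation $v$ as in (b)
survives every step, so it solves the final set, which means that $v^* = v$.
\end{proof}

The main theorem of \cite{Moriguchi19} is a special case, in which the
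arguments serve as variables. The last sentence of the statement is an addition
to it.

\begin{thrm} \label{thrm:main}
Let $\langle \AR, \ATT \rangle$ be a framework with arguments $A_1,\ldots,A_n$,
listed in any order, and let
\[
\mathbf{E} = \Bigl\{ A_i \doteq \bigwedge_{(B,A_i) \in \ATT} \neg B
\Bigm| 1 \le i \le n \Bigr\}.
\]
Let $E(A_i)$ be the right side for $A_i$ in $\mathbf{E}[A_1]\cdots[A_n]$. Then
$E$ is a general allocator. Each complete labeling $L$ is the instance of $E$
in which every parameter $x_i$ has the value $L(A_i)$.
\end{thrm}
\begin{proof}
By \eqref{eq:complete}, a valuation solves $\mathbf{E}$ iff its restriction to
$\AR$ is a complete labeling. The instance $E_v$ is the restriction of $v^*$,
so it is complete by Theorem~\ref{thrm:solve}(a). Given a complete labeling
$L$, take $v(A_i) = v(x_i) = L(A_i)$ for all $i$. Then $E_v = L$ by
Theorem~\ref{thrm:solve}(b).
\end{proof}

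\section{Local Allocation} \label{sec:local}

A \emph{block} $\langle \AR, \VArg, \ATT \rangle$ models a part of a framework
together with its outside attackers~\cite{Moriguchi19}. Here $\AR$ and $\VArg$
are disjoint finite sets, and $\ATT \subseteq (\AR \cup \VArg) \times \AR$. A
\emph{constant local allocator} is a map $L : \AR \cup \VArg \to \{T,F,U\}$
satisfying \eqref{eq:complete}; no equation is imposed on the members of
$\VArg$. A \emph{general local allocator} is a map from $\AR \cup \VArg$ to
expressions that sends the members of $\VArg$ to distinct variables, and whose
instances are exactly the constant local allocators.

Theorem~\ref{thrm:solve} allows variables that have no equation of their own,
so it also gives \cite[Theorem~13]{Moriguchi19}.

\begin{coro}
For a block $\langle \AR, \VArg, \ATT \rangle$, define $E$ on $\AR$ as in
Theorem~\ref{thrm:main}, and put $E(V) = V$ for $V \in \VArg$. Then $E$ is a
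general local allocator.
\end{coro}
\begin{proof}
The instance $E_v$ is the restriction of $v^*$ to $\AR \cup \VArg$, so it
satisfies \eqref{eq:complete} by Theorem~\ref{thrm:solve}(a). Given a constant
local allocator $L$, extend it to a valuation $v$ with $v(x_i) = L(A_i)$ for
all $i$. Then $E_v = L$ by Theorem~\ref{thrm:solve}(b).
\end{proof}

\section{Discussion} \label{sec:discussion}

We record two consequences of the proof. Neither is needed for the results
above.

\subsection{Refinement without Coefficients}

Call an occurrence of $X$ in $G$ \emph{positive} if it lies under an even
number of negations, and \emph{negative} otherwise.

\begin{coro} \label{coro:direct}
Let $X \doteq H$ be the refined equation of $X \doteq G$, with parameter $x$.
Form $G'$ from $G$ by replacing the positive occurrences of $X$ with $x$, and
the negative ones with $U$. Then $G' \equiv H$, and Theorems~\ref{thrm:solve}
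and~\ref{thrm:main} remain true if each step uses $G'$ instead of $H$.
\end{coro}
\begin{proof}
After negations are moved inward, $G'$ has the literals $x$ and
$\neg U \equiv U$ where $G$ has $X$ and $\neg X$. The induction in
Lemma~\ref{lmm:expand} uses no relation between the latter two literals. It
therefore also gives $G' \equiv Px \lor NU \lor CxU \lor M \equiv H$. So
Lemma~\ref{lmm:key} holds for $G'$. Since $G'$ contains only $x$ and variables
of $G$ other than $X$, the proofs of the theorems apply unchanged.
\end{proof}

With this rule, refining an equation does not enlarge it. Substitution can
still enlarge the other equations, and we claim no polynomial bound for the
whole algorithm.

\begin{example}
The framework of Table~\ref{tbl:example} has the equations
$A_1 \doteq \neg A_3$, $A_2 \doteq \neg A_1$ and
$A_3 \doteq \neg A_1 \neg A_2$. After eliminating $A_1$ and $A_2$ and deleting
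double negations, they read $A_1 \doteq \neg A_3$, $A_2 \doteq A_3$ and
$A_3 \doteq A_3 \neg A_3$. Corollary~\ref{coro:direct} turns the last right
side into $x \neg U \equiv Ux$. Substituting it gives the last row of the
table, up to equivalence.
\end{example}

\subsection{Numerical Equations}

Expressions can also be evaluated in $[0,1]$, with $F=0$, $U=1/2$, $T=1$,
$\neg t = 1-t$, and minimum and maximum as before. Condition
\eqref{eq:complete} then becomes Gabbay's maximum-based system~\cite{Gabbay12}
\begin{equation} \label{eq:max}
L(A) = 1 - \max_{(B,A) \in \ATT} L(B) \qquad \text{for all } A \in \AR,
\end{equation}
where the empty maximum is $0$.

\begin{coro}
Let $E$ be the allocator of Theorem~\ref{thrm:main}. As its parameters range
over $[0,1]$, its instances are exactly the solutions $L : \AR \to [0,1]$ of
\eqref{eq:max}.
\end{coro}
\begin{proof}
The lattice and negation laws used in Section~\ref{sec:equation} hold in
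$[0,1]$, so only \eqref{eq:key} needs a new proof. Write $g(t,y) = cy \lor d$,
where $c = N \lor Ct$ and $d = Pt \lor M$. For $y<t$, this value equals $t$ iff
$d=t$. For $y>t$, it equals $t$ iff $c \lor d = t$, because
$cy \lor d = (c \lor d)(y \lor d)$ and $y \lor d > t$. Neither condition
involves $y$. Now either $\neg t = U$, or $\neg t$ and $U$ lie strictly on the
same side of $t$. In both cases \eqref{eq:key} follows.
\end{proof}

\section{Related work} \label{sec:related}

\subsection{The Original Proof}

The algorithm, the function $\mathcal{R}_X$ and the formula for $H$ are due to
Moriguchi and Takahashi~\cite{Moriguchi19}. Their Definition~9 moves negations
inward during the recursion, by means of a second function
$\overline{\mathcal{R}}_X$, and yields the same coefficients as ours.
Lemma~\ref{lmm:expand} is the identity in their Lemma~7. The fact that
substitution preserves solutions appears in their proof of Theorem~10. They
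also note that the algorithm accepts arbitrary variable equation sets, and
apply this to extensions of frameworks. Theorem~\ref{thrm:solve} keeps that
generality, with all right sides evaluated in Kleene's logic.

The proofs differ in two places. First, their Theorem~9 justifies $H$ by
listing, for each of 81 quadruples of values, the possible values of $X$ and
the values of $x$ that produce them. Lemma~\ref{lmm:key} obtains the result
from \eqref{eq:key} and one absorption law, with no case distinction on the
coefficients. Second, their notion of refinement asserts only that a suitable
value of the parameter exists. Their Theorem~10 therefore modifies the
valuation at each step, under a side condition on the variables.
Lemma~\ref{lmm:key}(b) names the value. All parameters can then be set at the
start, and the same valuation solves every intermediate set.

\subsection{Boolean and Lattice Equations}

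The general ideas that we use are classical. Successive elimination goes back
to Boole. A parametric solution that returns each particular solution when
given it as input, as in Theorem~\ref{thrm:solve}(b), is called
\emph{reproductive}. Such solutions were studied by Schr\"oder and L\"owenheim.
Rudeanu~\cite{Rudeanu74} and Wernhard~\cite[Sections~4 and~6]{Wernhard17}
present the Boolean theory, including the passage from one unknown to several.
Solving one equation and substituting the result is also the pattern of Gauss
elimination for Boolean equation systems~\cite{Mader97}, where each step
selects a least or a greatest fixed point.

The form $as \lor b$ of a unary polynomial on a bounded distributive lattice,
and the idempotence of such a map, are well known; see
Goodstein~\cite{Goodstein67} and Couceiro and
Marichal~\cite[Lemma~15]{Couceiro09}. Treating positive and negative
occurrences as separate inputs is a standard device in nonmonotonic reasoning,
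for instance in approximation fixpoint theory~\cite{Denecker00}. Our
contribution is to recognize the formula of \cite{Moriguchi19} as $g(x,U)$, and
to reduce it to the lattice case by \eqref{eq:key}.

\section{Conclusion} \label{sec:conclusion}

We gave a short proof that the algorithm of Moriguchi and Takahashi produces
general allocators for finite frameworks and general local allocators for
finite blocks. In each equation, negative occurrences of the unknown may be
replaced by $U$. What remains is an idempotent map, whose values are exactly
its fixed points, so it parametrizes the solutions. The size of the resulting
expressions and the choice of a good elimination order remain to be studied.

\begin{thebibliography}{99}

\bibitem{Caminada06}
M.~Caminada. On the issue of reinstatement in argumentation.
In \emph{Proc.\ JELIA 2006}, LNCS 4160, pages 111--123. Springer, 2006.

\bibitem{Couceiro09}
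M.~Couceiro and J.-L.~Marichal. Quasi-polynomial functions over bounded
distributive lattices. arXiv:0909.3009, 2009.

\bibitem{Denecker00}
M.~Denecker, V.~Marek and M.~Truszczy\'nski. Approximations, stable operators,
well-founded fixpoints and applications in nonmonotonic reasoning.
In \emph{Logic-Based Artificial Intelligence}, pages 127--144. Kluwer, 2000.

\bibitem{Dung95}
P.~M.~Dung. On the acceptability of arguments and its fundamental role in
nonmonotonic reasoning, logic programming and $n$-person games.
\emph{Artificial Intelligence}, 77(2):321--357, 1995.

\bibitem{Gabbay12}
D.~M.~Gabbay. Equational approach to argumentation networks.
\emph{Argument and Computation}, 3(2--3):87--142, 2012.

\bibitem{Goodstein67}
R.~L.~Goodstein. The solution of equations in a lattice.
\emph{Proc.\ Roy.\ Soc.\ Edinburgh Sect.~A}, 67:231--242, 1967.

\bibitem{Kleene52}
S.~C.~Kleene. \emph{Introduction to Metamathematics}. North-Holland, 1952.

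\bibitem{Mader97}
A.~Mader. \emph{Verification of Modal Properties Using Boolean Equation
Systems}. PhD thesis, Technische Universit\"at M\"unchen, 1997.

\bibitem{Moriguchi18}
S.~Moriguchi and K.~Takahashi. Expressing the characteristics of an
argumentation framework. In \emph{Proc.\ SAFA 2018}, 2018.

\bibitem{Moriguchi19}
S.~Moriguchi and K.~Takahashi. Compiling arguments in an argumentation
framework into three-valued logical expressions. arXiv:1911.01185, 2019.

\bibitem{Rudeanu74}
S.~Rudeanu. \emph{Boolean Functions and Equations}. North-Holland, 1974.

\bibitem{Wernhard17}
C.~Wernhard. The Boolean solution problem from the perspective of predicate
logic -- extended version. arXiv:1706.08329, 2017.

\end{thebibliography}

\end{document}
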